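# The Coleman–Li method for linear ℓ₁ problems converges globally and quadratically for every full-rank matrix and generic right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Li proved that their affine scaling method for minimizing $\|b-A^{\mathrm T}x\|_1$, with $A$ of full row rank, converges globally and quadratically if the problem is both primal and dual nondegenerate. We prove the same conclusion for the unchanged method, for *every* such $A$ and all $b$ outside finitely many hyperplanes. The minimizer need not be unique. If the steplength is capped by any constant at least two, primal nondegeneracy alone suffices. Dual nondegeneracy alone does not: for all values of its parameters, the original method can converge to a nonoptimal vertex from an open set of starting points. Finally, we add a restart rule that acts only finitely often. With it, the method converges finitely or quadratically without any nondegeneracy assumption, and it reaches accuracy $\epsilon$ on a problem with $m$ residuals after $\mathrm O(\sqrt m\log(2/\epsilon))$ least squares solves.

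*AMS Subject Classifications:* 65K05, 90C05, 90C51.

*Key words:* Linear $\ell_1$ estimation, affine scaling, degeneracy, global convergence, quadratic convergence.

## 1. Introduction

Given an $n\times m$ matrix $A$ of rank $n<m$, with columns $a_i$, and a vector $b\in\mathbb R^m$, we study the problem

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m|b_i-a_i^{\mathrm T}x|.\tag{1}$$

It is equivalent to a linear program whose dual is

$$\max\{b^{\mathrm T}\lambda:\ A\lambda=0,\ \|\lambda\|_\infty\le1\}.\tag{2}$$

The hybrid method of Coleman and Li [1, Algorithm 2] solves one weighted least squares problem per iteration and then searches along the resulting direction. Residuals may change sign, multipliers may be infeasible, and no central path is followed. Theorem 23 of [1] gives global and quadratic convergence under primal and dual nondegeneracy. For degenerate problems, [1] reports good experiments but has no theory. The extension to $\ell_p$ problems [7] also relies on nondegeneracy when $p=1$, and we know of no later analysis of this method that weakens the assumptions.

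Dual nondegeneracy is a condition on $A$ alone, so noise in $b$ does not restore it. It fails for the median of an even sample, and for every design in which each column occurs exactly twice.

More is known for interior point methods. Long-step affine scaling converges on degenerate linear programs with step fractions up to $2/3$ [16], but can fail with fraction $0.999$ [8]. Polynomial complexity and quadratic convergence of the duality gap can be had without nondegeneracy [4, 9, 17]; see [18] for a primal-dual approach to (1), and [10, 11] for superlinear primal-dual affine scaling methods. These primal-dual results control the centrality of the iterates, and they do not apply to the method of [1]. Which of its two assumptions does that method need?

In this paper we show that dual nondegeneracy can be replaced either by the absence of one coincidence in the data, which we call a tie, or by a cap on the steplength (Theorem 12). This contains Theorem 23 of [1], and it covers the unchanged method for every $A$ and generic $b$ (Corollary 13). Local quadratic convergence holds near every strictly complementary solution, however degenerate (Theorem 11). Primal nondegeneracy cannot be omitted from the global theorem (Theorems 14 and 15), but finitely many restarts remove the need for it (Theorem 18).

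### 1.1. Notations and definitions

Products, quotients and absolute values of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Put

$$\mathcal L=\operatorname{range}(A^{\mathrm T}),\qquad \mathcal N=\operatorname{null}(A)=\mathcal L^\perp,\qquad \mathcal R=b+\mathcal L .$$

In terms of the residual $r=b-A^{\mathrm T}x$, problem (1) is to minimize $\psi(r)=\|r\|_1$ over $\mathcal R$. Its value is $\psi^*$. We often use the identity $r^{\mathrm T}\lambda=b^{\mathrm T}\lambda$ on $\mathcal R\times\mathcal N$.

A pair $y=(r,\lambda)\in\mathcal R\times\mathcal N$ is *stationary* if $\lambda_i=\operatorname{sgn}(r_i)$ whenever $r_i\ne0$. We then call $\lambda$ a *stationary multiplier*, and we have $b^{\mathrm T}\lambda=\psi(r)$. The *solutions* are the stationary pairs with $\|\lambda\|_\infty\le1$. They form a nonempty compact set $\mathcal S$, the product of the primal and dual optimal sets.

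**Definition 1.** A point $r\in\mathcal R$ is *nondegenerate* if the vectors $a_i$ with $r_i=0$ are linearly independent. Equivalently, no nonzero vector of $\mathcal N$ vanishes on the support of $r$. The problem is *primal nondegenerate* if every point of $\mathcal R$ is nondegenerate.

**Definition 2.** A vector $\lambda\in\mathcal N$ is *degenerate* if more than $m-n$ of its components have modulus one. The problem is *dual nondegenerate* if there is no such vector.

These two assumptions are those of [1]. We need one further notion.

**Definition 3.** A *tie* is a pair of distinct degenerate stationary multipliers $\lambda,\lambda'$ with $b^{\mathrm T}\lambda=b^{\mathrm T}\lambda'>\psi^*$.

A dual nondegenerate problem has no tie. By quadratic convergence we always mean that $y^k\to y^\infty$ and $\|y^{k+1}-y^\infty\|=\mathrm O(\|y^k-y^\infty\|^2)$.

### 1.2. Known results

We use Hoffman's bound [6]: the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation. We also use the Goldman–Tucker theorem [3]. It provides a *strictly complementary* solution, that is, one with $|\lambda_i|<1$ whenever $r_i=0$.

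For a positive diagonal matrix $W$, the *$W$-projection* onto a subspace is the orthogonal projection in the inner product $v^{\mathrm T}Wv'$. The next result goes back to Dikin.

**Lemma 1** (Stewart [14], Todd [15]). *The $W$-projections onto a fixed subspace of $\mathbb R^m$ are bounded in Euclidean operator norm, uniformly over all positive diagonal $W$.* □

## 2. The hybrid method

Call $y=(r,\lambda)\in\mathcal R\times\mathcal N$ *admissible* if $r$ has no zero component and is not optimal. With $g=\operatorname{sgn}(r)$, the second requirement says that $g\notin\mathcal N$. Starting points are always assumed admissible.

Fix $\tau,\gamma\in(0,1)$ and put $\psi_0=\psi(r^0)$. Define

$$\eta(y)=\max\Big\{\frac{\||r|-r\lambda\|_\infty}{\psi_0},\ \|\lambda\|_\infty-1\Big\},\qquad \theta=\frac{\eta}{\gamma+\eta}.\tag{3}$$

At an admissible point, $0<\theta<1$. Put

$$z=e-(1-\theta)g\lambda,\qquad W=\operatorname{diag}(|r|/z).$$

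Since $(1-\theta)|\lambda_i|\le(1-\theta)(1+\eta)=1-(1-\gamma)\theta$, we have, as in [1, Lemma 2],

$$(1-\gamma)\theta\le z_i\le2.\tag{4}$$

The direction $d$ and the new multiplier $\lambda^+$ are determined by

$$d=-W(g-\lambda^+),\qquad d\in\mathcal L,\quad\lambda^+\in\mathcal N.\tag{5}$$

Thus $\lambda^+$ is the $W$-projection of $g$ onto $\mathcal N$. Solving (5) is one $m\times n$ weighted least squares problem; $W$ is the matrix $D^2$ of [1]. We write

$$s=e-g\lambda^+,\qquad u=s/z,\qquad\text{so that}\quad r_i+\alpha d_i=r_i(1-\alpha u_i).\tag{6}$$

The *breakpoints* are the numbers $1/u_i$ with $u_i>0$. We allow a cap $\bar\alpha\in[2,\infty]$ on the steplength.

**Algorithm H** (one iteration).

*Step 1.* Compute $\theta$, $d$ and $\lambda^+$ from (3) and (5).

*Step 2.* Let $\alpha_*$ be the smaller of $\bar\alpha$ and the least minimizer of $\psi(r+\alpha d)$ over $\alpha>0$. Let $\alpha_\sharp$ be the largest breakpoint below $\alpha_*$, or zero if there is none.

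*Step 3.* Set $\alpha=\alpha_\sharp+\max\{\tau,1-\theta\}(\alpha_*-\alpha_\sharp)$ and $y^+=(r+\alpha d,\lambda^+)$.

For $\bar\alpha=\infty$ this is Algorithm 2 of [1], whose search also stops at the first breakpoint beyond which the slope is nonnegative. An index is *crossed* if its residual changes sign in the step.

**Lemma 2.** *If $y$ is admissible, then so is $y^+$. Index $i$ is crossed if and only if $\alpha_*u_i>1$. Moreover, with $g^+=\operatorname{sgn}(r^+)$,*

$$g^{\mathrm T}d=-\sum_i|r_i|s_iu_i=-\sum_i|r_i|z_iu_i^2<0,\qquad (g^+)^{\mathrm T}d<0,\tag{7}$$

$$\psi(r)-\psi(r^+)>2\sum_{i\ \mathrm{crossed}}|r_i|.\tag{8}$$

*The sequence of iterates is bounded.*

**Proof.** The equalities follow from $g^{\mathrm T}d=(g-\lambda^+)^{\mathrm T}d$, and $u\ne0$ because $g\notin\mathcal N$. The interval $(\alpha_\sharp,\alpha_*)$ contains $\alpha$ and no breakpoint, and the objective decreases strictly on it. This gives the crossing criterion, the absence of zeros in $r^+$, and $(g^+)^{\mathrm T}d<0$. In particular $g^+\notin\mathcal N$. Inequality (8) follows from

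$$\psi(r)-\psi(r^+)=(g-g^+)^{\mathrm T}r-\alpha(g^+)^{\mathrm T}d.$$

The residuals are bounded because $\psi$ decreases, and the multipliers are bounded by Lemma 1. □

**Lemma 3.** *On $\mathcal R\times\mathcal N$ we have $\operatorname{dist}(y,\mathcal S)=\mathrm O(\eta(y))$. On bounded subsets we also have $\eta(y)=\mathrm O(\operatorname{dist}(y,\mathcal S))$.*

**Proof.** Within $\mathcal R\times\mathcal N$, the set $\mathcal S$ is defined by $\|\lambda\|_\infty\le1$ and by $v^{\mathrm T}r\le b^{\mathrm T}\lambda$ for all $v\in\{-1,1\}^m$. Since

$$\psi(r)-b^{\mathrm T}\lambda=\sum_i(|r_i|-r_i\lambda_i)\le m\psi_0\eta(y),\tag{9}$$

Hoffman's bound gives the first claim. The second holds because $\eta$ is locally Lipschitz and vanishes on $\mathcal S$. □

## 3. Global convergence

Let $\{y^k\}$ be generated by Algorithm H, and let $\psi_\infty=\lim\psi(r^k)$. In Lemmas 4–7 we examine a run that stalls, under the following hypothesis:

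$$\theta^k\ge\theta_{\min}>0\ \text{ for all }k,\quad\text{and every } r\in\mathcal R\text{ with }\psi(r)=\psi_\infty\text{ is nondegenerate.}\tag{10}$$

Let $\Lambda$ be the set of stationary multipliers with $b^{\mathrm T}\lambda=\psi_\infty$. For $\lambda\in\Lambda$, let $F(\lambda)$ be the compact set of all $r$ such that $(r,\lambda)$ is stationary. A nondegenerate point has at most one multiplier, and its sign pattern determines that multiplier. Hence $\Lambda$ is finite and the sets $F(\lambda)$ are pairwise disjoint.

Without dual nondegeneracy these sets may have positive dimension, and the method might take long steps between them. Controlling such steps is the main task. We omit the superscript $k$ when no confusion can arise.

**Lemma 4.** *Under (10), $|r^k|s^k\to0$ and $d^k\to0$. There are $\bar\lambda^k\in\Lambda$ such that*

$$\lambda^{k+1}-\bar\lambda^k\to0,\qquad\operatorname{dist}(r^k,F(\bar\lambda^k))\to0.$$

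**Proof.** By (4) and Lemma 2, $u^k$ is bounded. So some $c\in(0,1)$ lies below every breakpoint of every iteration, and $\alpha^k\ge\tau\alpha_*^k\ge\tau c$. By (4) and (7),

$$\psi(r^k)-\psi(r^{k+1})\ge\frac{\tau c}2\sum_i|r_i^k|(s_i^k)^2 .$$

Thus $|r^k|s^k\to0$, and $d^k\to0$ by (6). Every limit point of the bounded sequence $(r^k,\lambda^{k+1})$ is therefore stationary, with value $\psi_\infty$. Take $\bar\lambda^k$ to be an element of $\Lambda$ nearest to $\lambda^{k+1}$. □

Put $t^k=e-g^k\bar\lambda^k$. This vector takes finitely many values, and $s^k-t^k\to0$. Hence there is $c_0\in(0,1)$ such that, for large $k$,

$$t_i<0\ \Rightarrow\ u_i<0,\qquad t_i>0\ \Rightarrow\ u_i\ge c_0.\tag{11}$$

At iterations with $\bar\lambda^k=\bar\lambda^{k-1}$ we also have $z_i=\theta+(1-\theta)t_i+\mathrm o(1)$. With $\beta=1-\theta/2$, this gives

$$z_i(\beta u_i-1)=\tfrac12\theta\,(t_i-2)+\mathrm o(1).\tag{12}$$

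**Lemma 5.** *Under (10), if $k$ is large and $\bar\lambda^k=\bar\lambda^{k-1}$, then $\alpha^k\le1/c_0$.*

**Proof.** Suppose $\alpha>1/c_0$. Consider the affine function

$$\phi(a)=(g^+-\bar\lambda^k)^{\mathrm T}(r+ad)=(g^+)^{\mathrm T}(r+ad)-\psi_\infty .$$

It is decreasing by (7), and $\phi(\alpha)=\psi(r^+)-\psi_\infty>0$. Since $\beta<1<\alpha$, we get $\phi(\beta)>0$.

On the other hand,

$$\phi(\beta)=\sum_{i\ \mathrm{crossed}}|r_i|(t_i-2)(1-\beta u_i)+\sum_{i\ \mathrm{not\ crossed}}|r_i|\,t_i(1-\beta u_i).$$

By (12), for large $k$ the factor $1-\beta u_i$ has the sign of $2-t_i$ whenever $t_i\ne2$. So every term of the first sum is nonpositive. By (11) and $\alpha>1/c_0$, every index with $t_i>0$ is crossed. Every term of the second sum thus has $t_i\le0$ and is nonpositive as well. This is a contradiction. □

The next proof follows the idea of [1, Theorem 14], but it does not assume that $r^k$ converges.

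**Lemma 6.** *Under (10), the sequence $\bar\lambda^k$ is not eventually constant.*

**Proof.** Suppose $\bar\lambda^k=\bar\lambda$ for large $k$. Then $\lambda^k\to\bar\lambda$, and Lemma 4 gives $|r^k|-r^k\lambda^k\to0$. Since $\theta^k\ge\theta_{\min}$, the set $V=\{i:|\bar\lambda_i|>1\}$ is nonempty. For $i\in V$ we have $t_i^k=1\pm|\bar\lambda_i|\neq0$, so $r_i^k\to0$ by Lemma 4.

Suppose $t_i^k<0$ for some $i\in V$ and some large $k$. By (6) and (11), $r_i$ keeps its sign and grows in modulus. The same then happens at every later iteration, which is impossible. Hence $t_i^k>2$ for all $i\in V$ and all large $k$. In particular, indices in $V$ are eventually never crossed.

For $i\notin V$ we have $t_i\le2$. By (12), $\beta u_i-1$ is bounded below by a positive constant on $V$, and is at most $\mathrm o(1)$ off $V$. So the first breakpoint is less than one, and the set $I$ of indices attaining it lies in $V$. The slope just beyond this breakpoint is

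$$g^{\mathrm T}d+2\sum_{i\in I}|r_i|u_i=\sum_{i\in I}|r_i|u_i(2-s_i)-\sum_{i\notin I}|r_i|z_iu_i^2<0,$$

because $s_i>2$ on $V$. Therefore the indices in $I$ are crossed, a contradiction. □

**Lemma 7.** *Under (10), $\alpha^k\to\infty$. For all large $k$, the multiplier $\bar\lambda^k$ is degenerate and differs from $\bar\lambda^{k+1}$.*

**Proof.** Fix $c\ge1/c_0$, and suppose $\alpha^k\le c$ for a sufficiently large $k$. Then $\|r^{k+1}-r^k\|\le c\|d^k\|$ is small. The sets $F(\lambda)$ are at positive distance from each other, so Lemma 4 gives $\bar\lambda^{k+1}=\bar\lambda^k$. Lemma 5 then gives $\alpha^{k+1}\le c$. By induction $\bar\lambda^k$ is eventually constant, contrary to Lemma 6. Thus $\alpha^k\to\infty$. By Lemma 5, $\bar\lambda^{k+1}\ne\bar\lambda^k$ for large $k$.

For the remaining claim we use an observation from the proof of [1, Lemma 15]. Suppose $\bar\lambda^k$ is nondegenerate infinitely often. Pass to a subsequence on which

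$$\bar\lambda^k=\bar\lambda,\quad\bar\lambda^{k+1}=\hat\lambda\ne\bar\lambda,\quad r^k\to\bar r\in F(\bar\lambda),\quad r^{k+1}\to\hat r\in F(\hat\lambda),$$

with $\bar\lambda$ nondegenerate. The support $P$ of $\bar r$ has at least $m-n$ elements. Hence $|\bar\lambda_i|\ne1$, and so $t_i\ne0$, for $i\notin P$.

By (8), no index of $P$ is crossed for large $k$ in the subsequence. By (11), every crossed index then has $u_i\ge c_0$, so $\alpha_\sharp\le1/c_0$. Since $\alpha_*\to\infty$,

$$\limsup\alpha/\alpha_*\le\max\{\tau,1-\theta_{\min}\}<1.$$

For $i\in P$ we have $\alpha_*u_i\le1$, whence $r_i^{k+1}/r_i^k\ge1-\alpha/\alpha_*$. Thus $\hat r_i$ is nonzero and has the sign of $\bar r_i$. It follows that $\hat\lambda-\bar\lambda$ vanishes on $P$, which contradicts the nondegeneracy of $\bar r$. □

**Theorem 8.** *Assume that every nonoptimal point of $\mathcal R$ is nondegenerate, and that either there is no tie or $\bar\alpha<\infty$. Then $\psi(r^k)\to\psi^*$ from every starting point. If the optimal points are also nondegenerate, then $\liminf\theta^k=0$.*

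**Proof.** If $\psi_\infty>\psi^*$, then (10) holds by Lemma 3. Lemma 7 shows that $\bar\alpha=\infty$ and that $\bar\lambda^k,\bar\lambda^{k+1}$ form a tie for large $k$. This is excluded, so $\psi_\infty=\psi^*$.

Now let the optimal points be nondegenerate, and suppose $\liminf\theta^k>0$. Then (10) holds. A dual optimal vector is a multiplier of every optimal point, so $\Lambda$ has only one element. This contradicts Lemma 6. □

## 4. Quadratic convergence

At a degenerate solution the Jacobians used in [1] may be singular. We use Lemmas 1 and 3 in their place. Scaling-independent bounds play a similar role in the local analysis of path-following methods [9, 10, 17]. Here the lower bound in (4) does the work that centrality does there. In the local statements, $\psi_0$ is a fixed positive constant.

**Definition 4.** A solution $(\bar r,\bar\lambda)$ is *regular* if every vector of $\mathcal N$ that vanishes on the support of $\bar r$ also vanishes on $\{i:|\bar\lambda_i|=1\}$.

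A solution is regular if it is strictly complementary. It is also regular if $\bar r$ is nondegenerate.

**Lemma 9.** *Let $y^k\in\mathcal R\times\mathcal N$ and $\eta_k=\eta(y^k)$. Suppose that, for some $C$ and all large $k$,*

$$\eta_{k+1}\le\min\{\tfrac12\eta_k,\ C\eta_k^2\},\qquad\|y^{k+1}-y^k\|\le C\eta_k.\tag{13}$$

*Then $y^k$ converges quadratically to a solution.*

**Proof.** The sequence is Cauchy. Its limit $y^\infty$ lies in $\mathcal S$, and $\|y^k-y^\infty\|\le2C\eta_k$ for large $k$. By Lemma 3,

$$\|y^{k+1}-y^\infty\|\le2C^2\eta_k^2=\mathrm O(\|y^k-y^\infty\|^2).\qquad\square$$

**Lemma 10.** *Let $\bar y=(\bar r,\bar\lambda)$ be a regular solution. Uniformly over admissible $y$ near $\bar y$,*

$$\eta(y^+)=\mathrm O(\eta(y)^2),\qquad\|y^+-y\|=\mathrm O(\eta(y)).$$

**Proof.** Near $\bar y$ the quantities $\theta$ and $\eta$ are comparable, so we estimate in terms of $\theta$. Put

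$$P=\{i:\bar r_i\ne0\},\qquad T=\{i:g_i=\bar\lambda_i\},\qquad E=\{i:|\bar\lambda_i|=1\},$$

and let $U$ be the complement of $T$. Near $\bar y$ we have $P\subseteq T\subseteq E$. The set $U$ is nonempty because $g\notin\mathcal N$. By regularity, every vector in

$$\mathcal F=\{f\in\mathcal N:f_P=0\}$$

vanishes on $E$.

By Lemma 3 there is a solution $(r^*,\lambda^*)$ within $\mathrm O(\theta)$ of $y$. Both $(\bar r,\lambda^*)$ and $(r^*,\bar\lambda)$ are solutions. The first gives $\lambda^*-\bar\lambda\in\mathcal F$, so $\lambda^*_E=\bar\lambda_E$. The second shows that, for $i\in U$, $r_i^*$ is zero or has the sign opposite to $r_i$. Consequently, for some $c>0$,

$$(1-\gamma)\theta\le z_i=\mathrm O(\theta)\quad(i\in T),\qquad z_i\ge c,\quad r_i=\mathrm O(\theta)\quad(i\in U).\tag{14}$$

*The direction.* By (5), $d$ is the $W^{-1}$-projection of $-W(g-\bar\lambda)$ onto $\mathcal L$. The latter vector vanishes on $T$ and is $\mathrm O(\theta)$ on $U$. Lemma 1 gives $d=\mathrm O(\theta)$.

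*The multiplier.* For $i\in P$,

$$\lambda_i^+-\bar\lambda_i=z_id_i/|r_i|=\mathrm O(\theta^2).$$

The restriction map $v\mapsto v_P$ on $\mathcal N$ has a linear right inverse on its range. So there is $v\in\mathcal N$ with $v_P=(\lambda^+-\bar\lambda)_P$ and $v=\mathrm O(\theta^2)$. Then $\lambda^+-\lambda^*-v\in\mathcal F$, and therefore

$$(\lambda^+-\bar\lambda)_E=\mathrm O(\theta^2).\tag{15}$$

Let $\mu=(1-\theta)\lambda$. The definition of $W$ gives $W(g-\mu)=r$, so $W(\lambda^+-\mu)=r+d$. For $f\in\mathcal F$,

$$f^{\mathrm T}W(\lambda^+-\mu)=f^{\mathrm T}(r+d)=f^{\mathrm T}\bar r=0 .$$

Hence $\lambda^+-\lambda^*-v$ is the $W$-projection of $\mu-\lambda^*-v=\mathrm O(\theta)$ onto $\mathcal F$. By Lemma 1, $\lambda^+-\lambda^*=\mathrm O(\theta)$. Thus $\lambda^+-\lambda$ and $\lambda^+-\mu$ are $\mathrm O(\theta)$.

*The steplength.* From (14), (15) and the identity $u_i-1=g_i(\mu_i-\lambda_i^+)/z_i$, we obtain

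$$u_i=\mathrm O(\theta)\quad(i\in T),\qquad u_i=1+\mathrm O(\theta)\quad(i\in U).\tag{16}$$

Now

$$\psi(r+ad)-\psi^*=\sum_i\big(|r_i+ad_i|-\bar\lambda_i(r_i+ad_i)\big).$$

For $0\le a\le2$ the terms with $i\in T$ vanish. A term with $i\in U$ decreases strictly up to $a=1/u_i$ and is nondecreasing afterwards. By convexity, the least minimizer lies between the smallest and the largest of these breakpoints. So the cap is inactive and $\alpha_*=1+\mathrm O(\theta)$. Since $0<\alpha_*-\alpha\le\theta\alpha_*$, also $\alpha=1+\mathrm O(\theta)$. In particular $y^+-y=\mathrm O(\theta)$.

*The new error.* For $i\in U$, (14) and (16) give $r_i^+=r_i(1-\alpha u_i)=\mathrm O(\theta^2)$. For $i\in T$ the sign is unchanged, so $|r_i^+|-r_i^+\lambda_i^+=\mathrm O(\theta^2)$ by (15). Finally, $|\lambda_i^+|\le1+\mathrm O(\theta^2)$ on $E$, and $|\lambda_i^+|<1$ off $E$. Hence $\eta(y^+)=\mathrm O(\theta^2)$. □

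**Theorem 11.** *Let $K$ be a compact set of regular solutions of an arbitrary problem (1). There are a neighbourhood of $K$ and a constant $C$ such that, once an iterate of Algorithm H lies in this neighbourhood, (13) holds from that iterate on. The iterates then converge quadratically to a solution.*

**Proof.** By compactness, the estimates of Lemma 10 hold with one constant $C$ at all admissible points within some distance $\delta$ of $K$. Take the neighbourhood defined by

$$\operatorname{dist}(y,K)<\delta/2,\qquad C\eta(y)<\min\{1/2,\delta/4\}.$$

By induction, $\eta$ is at least halved at each step, and the total movement is less than $\delta/2$. So the estimates continue to apply, and Lemma 9 completes the proof. □

We now have the main result.

**Theorem 12.** *Assume that (1) is primal nondegenerate, and that either it has no tie or $\bar\alpha<\infty$. Then, from every starting point, the iterates $(r^k,\lambda^k)$ of Algorithm H converge quadratically to a solution.*

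**Proof.** Every solution is regular. By Theorem 8 and Lemma 3, the iterates enter every neighbourhood of $\mathcal S$. Apply Theorem 11 with $K=\mathcal S$. □

**Corollary 13.** *For every $A$ of full row rank there is a finite union $\mathcal H(A)$ of hyperplanes with the following property. If $b\notin\mathcal H(A)$, then the original method ($\bar\alpha=\infty$) converges quadratically to a solution, for all $\tau,\gamma\in(0,1)$ and all starting points.*

**Proof.** Up to scaling, $\mathcal N$ has finitely many nonzero vectors $v$ of minimal support. If $r\in\mathcal R$ is degenerate, one of them vanishes on the support of $r$, and then $b^{\mathrm T}v=r^{\mathrm T}v=0$. Excluding these hyperplanes ensures primal nondegeneracy.

Let $\Lambda(A)$ consist of those $\lambda\in\mathcal N$ for which no nonzero vector of $\mathcal N$ vanishes on $\{i:|\lambda_i|=1\}$. Such a vector is determined by the positions and signs of its unit components, so $\Lambda(A)$ is finite. Under primal nondegeneracy it contains every stationary multiplier. Excluding the hyperplanes $b^{\mathrm T}(\lambda-\lambda')=0$, for distinct $\lambda,\lambda'\in\Lambda(A)$, therefore excludes ties. Theorem 12 applies. □

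**Remark.** In a regression model with any fixed full-rank design, the conclusion holds with probability one whenever the errors have a joint density.

## 5. Degenerate examples

In this section $\bar\alpha=\infty$. We show that, without primal nondegeneracy, global convergence can fail, and the rate can fail even when the objective converges to $\psi^*$. The first example uses a symmetry to turn a zigzag into a fixed point, a device familiar from Mascarenhas' example for linear programming [8].

**Theorem 14.** *For all $\tau,\gamma\in(0,1)$ there is a dual nondegenerate problem with $n=3$ and $m=5$ on which $r^k$ converges to a nonoptimal vertex for a nonempty open set of starting points in $\mathcal R\times\mathcal N$.*

**Proof.** We shall choose a small $\varepsilon>0$ and then $\kappa\in(0,1)$. With $c=1+\varepsilon/2$, the residuals are

$$r=\big(x_1,\ x_2,\ \varepsilon(x_1-x_2),\ x_3,\ 1-c(x_1+x_2)-\kappa x_3\big).$$

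The vertex $x=0$ has objective value $1$. It is not optimal, since $x=(1/(2c),1/(2c),0)$ has value $1/c$. The elements of $\mathcal N$ are

$$\lambda(t,\omega)=(c\omega+\varepsilon t,\ c\omega-\varepsilon t,\ -t,\ \kappa\omega,\ \omega).$$

The iteration commutes with the symmetry that exchanges $x_1,x_2$ and replaces $t$ by $-t$. We apply this symmetry after every step.

*A formula for the step.* Write $x=\sigma(1,q,p)$ and $\lambda=\lambda(t,\omega)$, with $0<q<1$, $p>0$ and $1/2<t<1$. For small $\sigma>0$ and $\omega$ near $1$, all residuals are positive and $\eta=c\omega+\varepsilon t-1$. The first entry in (3) is negligible here, because $\psi_0\ge\psi^*>0$.

Write $\lambda^+=\lambda(-t',\omega')$. The condition $d\in\mathcal L$ reads

$$u_3-u_1=q(u_3-u_2),\qquad r_5u_5=-\sigma\big(c(u_1+qu_2)+\kappa pu_4\big).\tag{17}$$

These equations are linear in $(t',\omega')$. At $\sigma=0$ the second gives $\omega'=1$. The coefficient of $t'$ in the first has modulus $(1-q)/z_3+\varepsilon/z_1+q\varepsilon/z_2>0$. So their solution extends smoothly through $\sigma=0$.

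Assume for now that the steplength is

$$\alpha=\theta/u_3+(1-\theta)/u_1.\tag{18}$$

Then $1-\alpha u_1=\theta q(1-u_2/u_3)$ by (17). After the symmetry, the new multiplier is $\lambda(t',\omega')$ and the new primal coordinates are

$$\sigma'=\rho\sigma,\qquad q'=\theta\,\frac{1-u_2/u_3}{1-\alpha u_2},\qquad p'=p\,\frac{1-\alpha u_4}{\rho},\qquad\text{where }\rho=q(1-\alpha u_2).\tag{19}$$

*A fixed point.* Set $\sigma=0$ and $\omega=1$. Then $\theta=\varepsilon\vartheta$, with $\vartheta=(t+\frac12)/(\gamma+\varepsilon(t+\frac12))$, and

$$u_1=\frac{t'-\frac12}{(1-\gamma)\vartheta},\qquad u_2=-\frac{t'+\frac12}{\vartheta+(1-\theta)(t-\frac12)},\qquad u_3=\frac{1-t'}{1+(1-\theta)t}.$$

Thus (17)–(19) define a map $G_\varepsilon(q,t)=(q',t')$ that does not depend on $p$ or $\kappa$. It extends smoothly through $\varepsilon=q=0$. For $\varepsilon=0$ we have $q'=0$ identically. If also $q=0$, then

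$$t'=f(t)=\frac{\frac12+Q(t)}{1+Q(t)},\qquad Q(t)=\frac{(1-\gamma)(t+\frac12)}{\gamma(1+t)}.$$

The function $f$ is increasing and concave, and maps $[0,1]$ into $(\frac12,1)$. It therefore has a fixed point $t_0\in(\frac12,1)$, and

$$0\le f'(t_0)\le\frac{f(t_0)-f(0)}{t_0}<1.$$

The eigenvalues of $DG_0(0,t_0)$ are $0$ and $f'(t_0)$. By the implicit function theorem, for small $\varepsilon$ the map $G_\varepsilon$ has a fixed point $(\bar q,\bar t)$ near $(0,t_0)$, at which its derivative has spectral radius below one.

At this fixed point, as $\varepsilon\downarrow0$, both $u_1$ and $u_3$ tend to $(1-t_0)/(1+t_0)\in(0,1)$, and $u_2$ has a negative limit. By (19), $\bar q/\theta\to1$. For small $\varepsilon>0$ we therefore have $\bar q,\rho\in(0,1)$ and $\theta<1-\tau$, and (17) gives $u_3>u_1$.

The quantity $u_4=(1-\kappa)/(1-(1-\theta)\kappa)$ ranges over $(0,1)$ as $\kappa$ does. Choose $\kappa$ so that $\alpha u_4=1-\rho$. Then $p'=p$ at the fixed point, for every $p$. Since $\alpha u_1=1-\bar q\rho$,

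$$u_3>u_1>u_4>0=u_5>u_2.\tag{20}$$

*Verification of the steplength.* Choose $\bar p=u_1/(z_4u_4^2)$. Consider the slope just beyond the first breakpoint $1/u_3$, divided by $\sigma$. The fifth residual contributes nothing at $\sigma=0$, because $u_5=\mathrm O(\sigma)$. By (7), the value at the fixed point with $p=\bar p$ is

$$-z_1u_1^2-\bar qz_2u_2^2+\varepsilon(1-\bar q)(2u_3-z_3u_3^2)-\bar pz_4u_4^2=-u_1+\mathrm O(\varepsilon).$$

Just beyond the second breakpoint $1/u_1$, the corresponding value is $u_1+\mathrm O(\varepsilon)$. Fix $\varepsilon$ small enough that the first is negative and the second positive. At all nearby points with $\sigma>0$, the search then has $\alpha_\sharp=1/u_3$ and $\alpha_*=1/u_1$. So (18) is the true steplength there.

*Attraction.* Let $\xi=(\sigma,\omega-1,q-\bar q,t-\bar t)$. The smooth map $(\xi,p)\mapsto(\xi',p')$ fixes every point $(0,p)$. At $(0,\bar p)$, the matrix $\partial\xi'/\partial\xi$ is block triangular, with diagonal blocks $\rho$, $0$ and $DG_\varepsilon(\bar q,\bar t)$. Its spectral radius is below one. In a suitable norm we thus have, near $(0,\bar p)$,

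$$\|\xi'\|_\circ\le c_1\|\xi\|_\circ,\qquad|p'-p|\le c_2\|\xi\|_\circ,\qquad c_1<1.$$

Every orbit starting close enough to $(0,\bar p)$ with $\sigma>0$ stays in this neighbourhood, keeps $\sigma>0$, and has $\sigma\to0$. These starting points form an open set, and from each of them $x^k\to0$.

*Dual nondegeneracy.* Suppose $\lambda(t,\omega)$ has three components of modulus one. They cannot include both the fourth and the fifth. If they include the first two, then $t=0$ or $\omega=0$, and no other component has modulus one. Hence they consist of the third, one of the first two, and one of the last two. This forces $|t|=1$, $|\omega|\in\{1,1/\kappa\}$ and $c|\omega|=1+\varepsilon$. So $\kappa=c/(1+\varepsilon)$.

For that value of $\kappa$, the identity $(1+\varepsilon)\lambda_4=\lambda_1+\varepsilon\lambda_3$ holds throughout $\mathcal N$. At the fixed point it gives

$$u_4=\frac{z_1u_1+\varepsilon z_3u_3}{z_1+\varepsilon z_3},$$

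contrary to (20). □

**Theorem 15.** *Let $A=(1,1,1,1)$ and $b=(0,0,1,1)^{\mathrm T}$. If $x^0<0$ and $\lambda_1^0\ne\lambda_2^0$, then $\psi(r^k)\to\psi^*$ but $\sum_k\operatorname{dist}(y^k,\mathcal S)=\infty$. In particular, $y^k$ does not converge to a solution even at a linear rate.*

**Proof.** The optimal set is $0\le x\le1$, and the only dual solution is $(-1,-1,1,1)$. No nonoptimal point is degenerate or stationary, so Theorem 8 gives the first claim.

From $x<0$, the least minimizer of the line search is the first breakpoint, at $x=0$. Hence $x^k<0$ and $g^k=e$ for all $k$. Since $d$ is a negative multiple of $e$, the largest components of $u$ are $u_1=u_2$. Also $\sum z_i=\sum z_iu_i=4$, so $u_1\ge1$. Therefore

$$|\lambda_1^+-\lambda_2^+|=u_1|z_1-z_2|\ge(1-\theta)|\lambda_1-\lambda_2|.$$

If the distances were summable, then so would be $\theta^k$, by Lemma 3. The difference $|\lambda_1^k-\lambda_2^k|$ would stay bounded away from zero, although $\operatorname{dist}(y^k,\mathcal S)\to0$. This is impossible. □

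## 6. A safeguarded method

By Theorem 11, it suffices to restart the method near a strictly complementary solution. We obtain restart points by replacing $|r|$ with $|r|+\nu e$ in the stationarity equation $r=|r|\lambda$. This amounts to smoothing the absolute value by Fair's function [2]. The analysis follows the short-step pattern of [12, 13], and the strict complementarity argument is that of Güler and Ye [5].

### 6.1. Computation of the restart points

For $r\in\mathcal R$ and $\nu>0$, put

$$w=|r|+\nu e,\qquad\lambda=\arg\min_{v\in\mathcal N}\|r-wv\|,\qquad h=(r-w\lambda)/\nu,$$

$$r^+=r-wh,\qquad\nu^+=\Big(1-\frac1{8\sqrt m}\Big)\nu.\tag{21}$$

The normal equations give $wh\in\mathcal L$, so $r^+\in\mathcal R$. The vector $\nu h$ is the orthogonal projection of $r$ onto the range of $\operatorname{diag}(w)^{-1}A^{\mathrm T}$. Thus (21) also costs one $m\times n$ least squares solve.

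**Lemma 16.** *If $\|h\|\le1/3$, then $\|\lambda\|_\infty<1$, and the vector $h^+$ belonging to $(r^+,\nu^+)$ satisfies $\|h^+\|\le1/3$.*

**Proof.** The first claim follows from $\lambda=(r-\nu h)/w$. For the second, let

$$\Delta=\big(r^+-(|r^+|+\nu e)\lambda\big)/\nu.$$

Consider one component and drop its index. By symmetry we may assume $r\ge0$. With $a=r/w$,

$$\nu=w(1-a),\qquad\lambda=a-(1-a)h,\qquad r^+=w(a-h).$$

If $r^+\ge0$, substitution gives $\Delta=-h^2$. Otherwise $0\le a<h\le1/3$, and

$$\Delta=-h^2+2(h-a)\Big(h-\frac a{1-a}\Big).$$

The last factor lies in $[-h/2,h]$, and it is negative only if $a>2h/3$. In all cases $|\Delta|\le\frac43h^2$.

Returning to vectors, we have $\|\Delta\|\le4/27<1/6$. Therefore

$$\nu^+\|h^+\|\le\|r^+-(|r^+|+\nu^+e)\lambda\|\le\frac\nu6+\frac\nu8\le\frac{\nu^+}3.\qquad\square$$

Start (21) from $r^0$ and $\nu_0=3\psi_0$. Then $\|h\|\le\|r^0\|/\nu_0\le1/3$, so Lemma 16 applies at every step. Let $\hat y^l=(\hat r^l,\hat\lambda^l)$ be the pair $(r,\lambda)$ at step $l=0,1,\dots$

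**Lemma 17.** *We have $\eta(\hat y^l)\le4\exp(-l/(8\sqrt m))$. The sequence $\hat y^l$ is bounded, and its limit points are strictly complementary solutions.*

**Proof.** From $\lambda=(r-\nu h)/w$ and $\|h\|\le1/3$,

$$0\le|r_i|-r_i\lambda_i\le\tfrac43\nu,\qquad(|r_i|+\nu)(1-|\lambda_i|)\ge\tfrac23\nu.\tag{22}$$

The first inequality bounds $\eta$. By Lemma 3, the sequence is bounded and its limit points lie in $\mathcal S$.

Let $(r^\circ,\lambda^\circ)$ be a strictly complementary solution. Then

$$\sum_i(|r_i|-r_i\lambda_i^\circ)+\sum_i(|r_i^\circ|-r_i^\circ\lambda_i)=\psi(r)-b^{\mathrm T}\lambda\le\tfrac43m\nu,$$

and all terms on the left are nonnegative. If $|\lambda_i^\circ|<1$, then $r_i=\mathrm O(\nu)$, and (22) bounds $1-|\lambda_i|$ away from zero. Otherwise $r_i^\circ\ne0$, so $1-|\lambda_i|=\mathrm O(\nu)$, and (22) bounds $|r_i|+\nu$ away from zero. Since $\nu\to0$, the result follows. □

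### 6.2. The algorithm

Let $M=\lceil8\sqrt m\rceil$, and set $y\leftarrow y^0$, $j\leftarrow0$, $\zeta\leftarrow1$. The constant $\psi_0$ is never changed.

**Algorithm S.**

*Step 1 (round $j$).* Run Algorithm H from $y$. Call a step $y\to y^+$ a *success* if

$$\eta(y^+)\le\min\{\zeta/2,\ (j+1)\eta(y)^2\},\qquad\|y^+-y\|\le(j+1)\eta(y),$$

and in that case set $\zeta\leftarrow\eta(y^+)$. Other steps are *failures*. Steps of both kinds are taken. After the $M$th failure of the round, go to Step 2.

*Step 2 (restart).* Set $j\leftarrow j+1$ and continue (21) up to $\hat y^{jM}$. Set

$$y\leftarrow\big((1-t)\hat r^{jM}+tr^0,\ \hat\lambda^{jM}\big),$$

where $t\in[0,2^{-j}]$ is chosen so that no residual vanishes. At most $m$ values of $t$ are excluded. If $\operatorname{sgn}(r)\in\mathcal N$, stop with the solution $(r,\operatorname{sgn}(r))$. Otherwise go to Step 1.

**Theorem 18.** *For every $A$ of full row rank, every $b$ and every starting point, Algorithm S restarts only finitely often. It either stops at a solution or converges quadratically to one. For $0<\epsilon<1$, it computes a pair with $\eta\le\epsilon$ after at most*

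$$2\lceil8\sqrt m\rceil\lceil\ln(4/\epsilon)\rceil+\lceil\log_2(1/\epsilon)\rceil+1$$

*least squares solves. Such a pair satisfies $\psi(r)-\psi^*\le(m+1)\epsilon\psi_0$.*

**Proof.** Suppose there are infinitely many restarts. By Lemma 17, the restart points approach a compact set of strictly complementary solutions. By Theorem 11, all steps of all sufficiently late rounds satisfy (13), with one constant $C\le j+1$.

In such a round, every step after a success is again a success. Since the round ends, it contains no success. Hence $\zeta$ is eventually a positive constant. But $\eta$ tends to zero along the restart points, so by (13) the first step of a sufficiently late round is a success. This is a contradiction.

If the algorithm does not stop, its last round has fewer than $M$ failures. Then (13) holds eventually, with $C=j+1$, and Lemma 9 gives quadratic convergence.

For the count, let $J=\lceil\ln(4/\epsilon)\rceil$. By Lemma 17, $\eta(\hat y^{JM})\le\epsilon$. This pair is reached after $JM$ failures and $JM+1$ solves in (21). On the other hand, $\lceil\log_2(1/\epsilon)\rceil$ successes already give $\zeta\le\epsilon$. Unless the algorithm stops earlier, one of these two events occurs within the stated number of solves.

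Finally, if $\eta\le\epsilon$, then $\lambda/(1+\epsilon)$ is feasible for (2). So $b^{\mathrm T}\lambda\le\psi^*+\epsilon\psi_0$, and (9) gives the last claim. □

**Remark.** Rates of this kind are known for path-following methods [4, 9, 17]. Theorem 18 obtains them with an algorithm in which all but finitely many iterations are unchanged Coleman–Li steps. A restart may increase $\psi$.

## 7. Conclusions

The two assumptions of [1] play different roles. For every full-rank matrix and generic data, the original method converges globally and quadratically, whether or not the problem is dual degenerate. Primal degeneracy can destroy either convergence or its rate, and finitely many restarts restore both.

Two questions remain open. We do not know whether the uncapped method can fail on a primal nondegenerate problem with a tie; by Lemma 7 and Theorem 11, its steplengths would have to tend to infinity. Also, Theorem 14 does not decide whether failure can occur from the particular least squares starting point used in the experiments of [1].
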